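\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{How much of a cut-locus fits in a small ball?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the $r$-neighborhood of the cut-locus of a compact $C^k$ sub-manifold, $k\ge 3$, has volume $O(rs^{d-1-1/(k-2)})$ inside a ball of radius $s$. The ambient space can be any complete smooth Riemannian manifold of dimension $d$, and the exponent is optimal for sub-manifolds of $\R^d$ of every positive dimension and codimension. For $C^\infty$ sub-manifolds of $\R^d$, the excess over $rs^{d-1}$ can outgrow any given sub-polynomial function of $1/s$, while for a generic one it is bounded. These results identify the exact loss in the Gaussian cut-locus avoidance estimate used to prove support recovery for diffusion models. The main tool is a Lipschitz reparametrization of minimum functions of perturbed polynomials, with constants independent of the coefficients.
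\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Main Results}

A discretized diffusion model generates a sample by taking Gaussian steps of decreasing variance. When the data lie on a compact sub-manifold $\cM\subset\R^d$, the late steps are aimed at the nearest point of $\cM$. Their direction changes abruptly across the \emph{cut-locus} $\cut(\cM)$, the set of points with more than one nearest point, and so one wants to know how often a step lands close to this set.

In their proof of support recovery, Alieva, Iyer, Novikov and Ryzhik \cite[Lemma~1.6]{AINR} show that if $\cM$ is $C^\infty$, then for all $\eps,R>0$,
\begin{equation}\label{e:gauss}
 \mathbb P\bigl(\dist(\mathcal N(x,\kappa I_d),\cut_R(\cM))\le r\bigr)
 \le \frac{Cr}{\kappa^{\frac12+\eps}},
 \qquad x\in\R^d,\quad r>0,\quad 0<\kappa\le1.
\end{equation}
Here $\cut_R(\cM)=\cut(\cM)\cap B(0,R)$. Their argument passes through the tube bound
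\[
 |B(\cut_R(\cM),r)\cap B(x,s)|\le Crs^{d-1-2\eps},
\]
where $B(E,r)$ is the $r$-neighborhood of $E$. A single sheet crossing the ball contributes about $rs^{d-1}$, so this says that the ball holds the equivalent of at most $Cs^{-2\eps}$ sheets.

We ask how many sheets can really be there, and how the answer depends on the number of derivatives of $\cM$. It has three parts.
\begin{enumerate}
\item With $k$ derivatives, the worst case is $s^{-1/(k-2)}$ sheets, regardless of dimension and codimension. Thus the correct value of $\eps$ in \eqref{e:gauss} is $1/(2k-4)$.
\item With infinitely many derivatives, the number of sheets can still exceed any given sub-polynomial function of $1/s$. Thus \eqref{e:gauss} is false with $\eps=0$, even with a logarithmic correction.
\item For a generic smooth $\cM$ the number of sheets is bounded, and \eqref{e:gauss} holds with $\eps=0$.
\end{enumerate}
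The authors of \cite{AINR} suggest, without proof, that $\eps=0$ may fail and that it should do so only exceptionally. The last two statements confirm both suggestions.

\subsubsection{The tube bound}

The upper bound does not need a flat ambient space. Let $\mathcal X$ be a complete connected $C^\infty$ Riemannian manifold of dimension $d\ge2$. For $\cM\subset\mathcal X$, let $\cut(\cM)$ be the set of points reached by at least two minimizing geodesics from $\cM$. All sub-manifolds $\cM$ below are embedded, compact, without boundary, and of dimension $m<d$. For real $k>0$ we write $\cC^k=C^{j,\alpha}$, where $k=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. If $k$ is an integer, this is $C^{k-1,1}$, which contains $C^k$.

\begin{theorem}\label{t:upper}
Let $k\ge3$ be real, let $\cM\subset\mathcal X$ be of class $\cC^k$, and let $\Omega\subset\mathcal X$ be bounded. There is a constant $C$ such that for all $x\in\Omega$ and $0<r\le s\le1$,
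\begin{equation}\label{e:tube}
 |B(\cut(\cM),r)\cap B(x,s)|\le C\,r\,s^{d-1-\frac1{k-2}}
\end{equation}
and
\begin{equation}\label{e:area}
 \cH^{d-1}\bigl(\overline{\cut(\cM)}\cap B(x,s)\bigr)\le C s^{d-1-\frac1{k-2}}.
\end{equation}
\end{theorem}

We allow $\cM$ to be a point. In particular, the classical cut-locus of a point has area $O(s^{d-1-\eps})$ in balls of radius $s$, locally uniformly, for every $\eps>0$.

\subsubsection{Optimality, and the generic case}

No factor tending to zero with $s$ can be gained in Theorem~\ref{t:upper}.

\begin{theorem}\label{t:lower}
Let $1\le m<d$, and let $\Lambda\colon(0,1]\to[1,\infty)$ be nonincreasing. For an embedded $m$-sphere $\cM\subset\R^d$, consider the inequalities
\begin{equation}\label{e:lower}
 \frac{\cH^{d-1}(\cut(\cM)\cap B(0,s))}{s^{d-1}}\ge\Lambda(s),
 \qquad
 \liminf_{r\to0}\frac{|B(\cut_1(\cM),r)\cap B(0,s)|}{rs^{d-1}}\ge\Lambda(s).
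\end{equation}
\begin{enumerate}
\item If $k\ge3$ and $\Lambda(s)=o(s^{-1/(k-2)})$ as $s\to0$, then some $\cM$ of class $\cC^k$ satisfies \eqref{e:lower} along a sequence $s\to0$. For integer $k$ it can be taken $C^k$.
\item If $\Lambda(s)=O(s^{-\eps})$ for every $\eps>0$, then some $\cM$ of class $C^\infty$ satisfies \eqref{e:lower} for all $0<s\le1/4$.
\end{enumerate}
\end{theorem}

These examples have very degenerate contact with a round sphere. A standard condition from singularity theory rules this out. The \emph{Milnor number} of a smooth function germ is the codimension, in the ring of smooth germs, of the ideal generated by its first derivatives. We say that a $C^\infty$ sub-manifold $\cM\subset\R^d$ has \emph{finite type} if, whenever $z$ is a nearest point of $\cM$ to some $x\in\R^d$, the germ at $z$ of $|x-\cdot|^2\colon\cM\to\R$ has finite Milnor number.

\begin{theorem}\label{t:generic}
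If $\cM\subset\R^d$ has finite type and $\Omega\subset\R^d$ is bounded, then there is a constant $C$ such that
\[
 |B(\cut(\cM),r)\cap B(x,s)|\le Crs^{d-1},\qquad x\in\Omega,\quad 0<r\le s\le1.
\]
For each compact manifold of dimension $1\le m<d$, the embeddings of finite type form a residual subset of its $C^\infty$ embeddings in $\R^d$.
\end{theorem}

In terms of Gaussian steps, the three theorems read as follows.

\begin{corollary}\label{c:gauss}
Let $1\le m<d$ and $k\ge3$. Estimate \eqref{e:gauss} holds for all $m$-dimensional $\cC^k$ sub-manifolds of $\R^d$ and all $R$, with $C$ depending on $\cM,R,\eps$, if and only if $\eps\ge1/(2k-4)$. With $\eps=0$ it fails for some $C^\infty$ sphere, and holds for every $\cM$ of finite type.
\end{corollary}

\begin{remark}
The discrete support recovery theorem \cite[Theorem~1.4]{AINR} uses smoothness beyond $C^{2,1}$ only through \eqref{e:gauss}. With Corollary~\ref{c:gauss}, its proof applies to $\cC^k$ data manifolds for $k>3$, the thresholds $1/6$ and $1/4$ being multiplied by $(k-3)/(k-2)$. We do not claim that these convergence rates are optimal.
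\end{remark}

The exponent comes from the length $h=s^{1/(k-2)}$. Cut points whose minimizing geodesics make an angle larger than $h$ account for $O(1/h)$ sheets, by convexity. On a patch of size $h$, the curvature of $\cM$ agrees with that of a Taylor polynomial up to $O(s)$, and the cut-locus of a polynomial patch has bounded complexity. The difficulty is that a perturbation of this size can create infinitely many new sheets, so the true cut-locus need not lie in a thin tube around the polynomial one. We therefore use the polynomial only to choose a reparametrization of the normal rays. Lemma~\ref{l:envelope} shows that this reparametrization also controls the perturbed problem.

\subsection{Literature overview}

\subsubsection{The size and structure of the cut-locus}

Itoh and Tanaka \cite{IT} proved that the distance to the cut-locus along normal geodesics is Lipschitz. Li and Nirenberg \cite{LN} obtained this for $C^{2,1}$ boundaries in Finsler manifolds, and showed that $C^{2,\alpha}$ with $\alpha<1$ is not enough; see also \cite{CR}. These results give the cut-locus locally finite area. Theorem~\ref{t:upper} gives, under the same smoothness assumption on $\cM$ and under every stronger one, the rate at which this area decays in small balls.

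Smooth cut-loci need not be triangulable \cite{GS}. Analytic ones are \cite{Bu}, and generic ones are stratified \cite{W77,Y81,M83}. As is pointed out in \cite{AINR}, a stratification does not by itself give a tube bound, and we do not use one. For arbitrary closed sets, Miura and Tanaka \cite{MT} describe the singular set of the distance, up to codimension two, as a countable union of delta-convex hypersurfaces. Quantitative bounds are known for the part where the gradient jumps by a definite amount \cite{AAC,Me,CDM}. They diverge as the size of the jump tends to zero.

\subsubsection{Comparison to closely related work}

The closest result is \eqref{e:gauss}, for $C^\infty$ sub-manifolds of $\R^d$. Its proof approximates the whole embedding by polynomials of growing degree on a Nash--Tognoli model, and loses a power of the degree that depends on the model. Very thin tubes require a separate $BV$ argument. We use local polynomials of fixed degree, and treat all tube widths together.

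Several ingredients are borrowed. Expressing the cut time through an extremum of second order divided differences follows \cite[Section~8]{AINR}. Replacing a $C^k$ map by Taylor polynomials on small cells is Yomdin's method \cite{Y83}, and we use the Yomdin--Gromov algebraic lemma \cite{Y87,Gr}. Lemma~\ref{l:far} is a form of \cite[Theorem~2.1]{CDM}. The non-crossing inequality behind Lemma~\ref{l:bundles} is of the kind used by Federer \cite{Fe} and Mather \cite{M91}. The examples quantify a picture in the introduction of \cite{LN}, where a perturbed disc has a cut-locus made of radial segments.

\subsection*{Plan of this paper}

Section~\ref{s:upper} deduces Theorem~\ref{t:upper} from four lemmas, and also proves Corollary~\ref{c:gauss}. Theorems~\ref{t:lower} and~\ref{t:generic} are proved in Sections~\ref{s:lower} and~\ref{s:generic}. Section~\ref{s:rays} contains the proofs of the first three lemmas. The fourth, which is the main step, is proved in Section~\ref{s:near}.

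\section{The tube bound}\label{s:upper}

Set $n=d-1$, and let $N(E,r)$ be the least number of balls of radius $r$ that cover $E$. By compactness, it is enough to prove Theorem~\ref{t:upper} for small $s$ and for centers near a given point $x_0$. We may assume $x_0\notin\cM$, since $\cM$ has a neighborhood free of cut points. The constants $c,C>0$ may depend on $\mathcal X,\cM,k,x_0$, but not on $r$, $s$, or the center of the ball.

\subsection{Local description of the rays}\label{s:setup}

Take normal coordinates on a small convex neighborhood of $x_0$, in which $\dist^2$ is smooth and $\frac12|x-x'|\le\dist(x,x')\le2|x-x'|$. From now on balls, diameters and volumes are measured in these coordinates.

We first replace $\cM$ by a nearby wave front. Let $u=\dist(\cdot,\cM)$, fix a small $\lambda\in(0,u(x_0))$, and put
\[
 v=u-u(x_0)+\lambda,\qquad S=\{v=0\}.
\]
Let $U$ be a ball about $x_0$ of radius much smaller than $\lambda$. For $x\in\bar U$ we have $v(x)=\dist(x,S)$. We call the nearest points of $S$ the \emph{feet} of $x$, and write $\Pi(x)$ for the set of feet. A minimizing geodesic from $\cM$ to $x$ crosses $S$ at a foot, every foot arises in this way, and two such geodesics cannot meet at an interior point. Hence $x\in\cut(\cM)$ exactly when $x$ has at least two feet.

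An interior point of a minimizing geodesic from $\cM$ is not focal, and is reached by no other minimizing geodesic. Near such a point, $\nabla u$ is a smooth function of the local inverse of the normal exponential map, which is $\cC^{k-1}$. Thus $u$ is $\cC^k$, and $S$ is a $\cC^k$ hypersurface, near the compact set $\Pi(x_0)$.

Let $D'=B(0,1)$ and $D=\bar B(0,2)$ in $\R^n$. Choose finitely many $\cC^k$ charts $p\colon D\to S$, with small images, such that the sets $p(D')$ cover $\Pi(x_0)$. After shrinking $U$, they cover the compact set $\Pi(\bar U)$. Fix $c_1>0$ such that $|p(y)-p(y')|\ge c_1|y-y'|$ in each chart, and such that any two points of $\Pi(\bar U)$ at distance less than $c_1$ lie in one set $p(D')$.

In a given chart, for $y,y'\in D$ and $t\in[\lambda/2,2\lambda]$, define
\begin{gather*}
 f(x,y)=\dist(x,p(y)),\qquad X(y,t)=\exp_{p(y)}\bigl(t\nabla u(p(y))\bigr),\\
 H(y,y',t)=\int_0^1(1-\theta)\,(D_y^2f)\bigl(X(y,t),\,y+\theta(y'-y)\bigr)\,d\theta .
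\end{gather*}
If $p(y)$ is a foot of $x$, then $x=X(y,v(x))$.

\begin{lemma}\label{l:setup}
If $\lambda$, the charts, and $U$ are chosen small enough, in this order, then the following hold in each chart.
\begin{enumerate}
\item The maps $X,\partial_tX$ are $\cC^{k-1}$, and $H,\partial_tH$ are $\cC^{k-2}$.
\item We have
\begin{equation}\label{e:H}
 f(X(y,t),y')=t+\langle H(y,y',t)(y'-y),y'-y\rangle,
 \qquad \partial_tH\le-cI_n.
\end{equation}
\item There is a vector $e\ne0$ with $|D_xf-e|\le|e|/2$ on $U\times D$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{t:upper}}

Fix $x_1$ near $x_0$, and set
\[
 h=s^{1/(k-2)},\qquad t_1=v(x_1)-5s.
\]
We take $s$ so small that $h\le1/2$ and $B(x_1,20s)\subset U$. Note that
\begin{equation}\label{e:times}
 t_1+s\le v(x)\le t_1+9s\qquad\text{for } x\in B(x_1,2s).
\end{equation}

We begin with cut points whose feet are far apart. For $K\subset\Pi(\bar U)$ and $\eta>0$, let $\Sigma(K,\eta)$ be the set of points of $B(x_1,2s)$ that have two feet in $K$ at distance at least $\eta$.

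\begin{lemma}[Distant feet]\label{l:far}
For $0<r\le s$,
\[
 N(\Sigma(K,\eta),r)\le C\,\frac{\diam K+s}{\eta}\Bigl(\frac sr\Bigr)^n.
\]
\end{lemma}

Next we group the rays that reach $B(x_1,2s)$ into thin bundles. In each chart, let
\[
 \cY=\{y\in D':\ p(y)\in\Pi(B(x_1,2s))\},\qquad Z(y)=X(y,t_1).
\]

\begin{lemma}[Bundles of rays]\label{l:bundles}
We have $Z(\cY)\subset B(x_1,20s)$. Moreover, $\cY$ is a union of at most $Ch^{-n}$ sets $W$ with $\diam W\le h$ and $\diam Z(W)\le sh$.
\end{lemma}

For $W\subset\cY$, let $E(W)$ be the set of points of $B(x_1,2s)$ that have feet $p(y)$ and $p(y')$ with $y\in W$ and $0<|y'-y|\le h$. The last lemma says that in a bundle of width $\ell$ and length $s$, this set is no larger than the lateral surface of the bundle.

\begin{lemma}[Nearby feet]\label{l:near}
Let $sh\le\ell\le s$, and let $W\subset\cY$ satisfy $\diam W\le h$ and $\diam Z(W)\le\ell$. Then for $0<r\le\ell$,
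\[
 N(E(W),r)\le C\,\frac s\ell\Bigl(\frac\ell r\Bigr)^n.
\]
\end{lemma}

The constants in these lemmas do not depend on $K,\eta,W$ or $\ell$. We leave the proofs to Sections~\ref{s:rays} and~\ref{s:near}, and first derive the theorem.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By the choice of $c_1$,
\begin{equation}\label{e:split}
 \cut(\cM)\cap B(x_1,2s)\subset\Sigma(\Pi(\bar U),c_1h)\cup\bigcup_{\text{charts}}E(\cY).
\end{equation}
Suppose that $r\le sh$. Lemma~\ref{l:far} covers the first set on the right by $Ch^{-1}(s/r)^n$ balls of radius $r$. Lemmas~\ref{l:bundles} and~\ref{l:near}, with $\ell=sh$, cover each $E(\cY)$ by
\[
 Ch^{-n}\cdot h^{-1}(sh/r)^n=Ch^{-1}(s/r)^n
\]
such balls. Therefore
\begin{equation}\label{e:cover}
 N(\cut(\cM)\cap B(x_1,2s),r)\le Ch^{-1}(s/r)^n.
\end{equation}
If $sh<r\le s$, then \eqref{e:cover} follows from the trivial bound $C(s/r)^{n+1}$. The doubled balls cover $B(\cut(\cM),r)\cap B(x_1,s)$, so multiplying \eqref{e:cover} by $Cr^d$ gives \eqref{e:tube}. They also cover $\overline{\cut(\cM)}\cap B(x_1,s)$, so multiplying by $Cr^n$ and letting $r\to0$ gives \eqref{e:area}.
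\end{proof}

\subsection{The Gaussian estimate (Corollary~\ref{c:gauss})}

\begin{proof}[Proof of Corollary~\ref{c:gauss}]
Put $s=\sqrt\kappa$. The upper bounds are trivial when $2r>s$. Otherwise, tile $\R^d$ by cubes of diameter $s$. The maxima of the Gaussian density over these cubes sum to at most $Cs^{-d}$, uniformly in the mean. Apply Theorem~\ref{t:upper}, or Theorem~\ref{t:generic}, with width $2r$ to each cube that meets $B(0,R+1)$. This gives \eqref{e:gauss} with $\eps=1/(2k-4)$, or $\eps=0$, respectively. Larger values of $\eps$ follow since $\kappa\le1$.

Conversely, the density of $\mathcal N(0,s^2I_d)$ is at least $cs^{-d}$ on $B(0,s)$. Under \eqref{e:lower}, the probability in \eqref{e:gauss} with $x=0$ and $R=1$ is thus at least $c\Lambda(s)r/s$ for small $r$. Now use Theorem~\ref{t:lower}, first with $\Lambda(s)=s^{-q}$ for any $0<q<1/(k-2)$, and then with $\Lambda(s)=\log(e/s)$.
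\end{proof}

\section{Spheres with many sheets: the proof of Theorem~\ref{t:lower}}\label{s:lower}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\textbf{Step 1. A plane curve.}
For $j\ge2$, let $s_j\in(0,1/4]$, $h_j>0$ and integers $N_j\ge1$ satisfy
\begin{equation}\label{e:params}
 \sum_jN_jh_j\le1,\qquad \sum_js_jh_j^{2-k}<\infty.
\end{equation}
Choose disjoint intervals $(\theta_{ji}-h_j,\theta_{ji}+h_j)\subset[0,2]$, with $1\le i\le N_j$. Fix an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le\psi(0)=1$, and define on $\R/2\pi\mathbb Z$
\[
 g(\theta)=\sum_j\sum_{i=1}^{N_j}s_jh_j^2\,\psi\Bigl(\frac{\theta-\theta_{ji}}{h_j}\Bigr).
\]
The supports are disjoint, so $0\le g\le1/4$ and the inner sum has $\cC^k$ norm at most $Cs_jh_j^{2-k}$. The series therefore converges in $\cC^k$, and in $C^k$ if $k$ is an integer. Let $e_\theta=(\cos\theta,\sin\theta)$, and let $\Gamma$ be the curve $\theta\mapsto(1+g(\theta))e_\theta$.

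We claim that $te_{\theta_{ji}}\in\cut(\Gamma)$ for $0<t<s_j$. Rotate so that $\theta_{ji}=0$. The squared distance from $te_0$ to the point of $\Gamma$ at angle $\theta$ is
\[
 \Psi(\theta)=(1+g(\theta)-t)^2+2t(1+g(\theta))(1-\cos\theta).
\]
Since $g\ge0$ and $g(\pm h_j)=0$, we have $\Psi(\theta)>\Psi(h_j)$ for $h_j<|\theta|\le\pi$. Also,
\[
 \Psi(0)\ge(1-t)^2+s_jh_j^2>(1-t)^2+th_j^2\ge\Psi(h_j).
\]
All minimizers thus lie in $[-h_j,h_j]\setminus\{0\}$, where $\Psi$ is even. This proves the claim.

\medskip
\textbf{Step 2. Higher dimensions.}
If $m=1$, take $\cM=\Gamma\times\{0\}$. If $m\ge2$, start from the boundary of a smooth convex body in $\R^2\times\R^{m-1}$ that coincides with the cylinder $S^1\times\R^{m-1}$ where the second coordinate $w$ satisfies $|w|\le6$. On this part, replace the radius $1$ by $1+\chi(w)g(\theta)$. Here $0\le\chi\le1$ is smooth, equals $1$ for $|w|\le4$, and vanishes for $|w|\ge5$. Regard the resulting sphere $\cM$ as a subset of $\R^{m+1}\times\{0\}\subset\R^d$.

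A point of $B(0,1)$ has the same nearest points on $\cM$ as on $\Gamma\times\R^{m-1}\times\{0\}$. Hence, for $s\le s_j$, the cut-locus contains the $N_j$ disjoint half-discs
\[
 \bigl(\{te_{\theta_{ji}}:t>0\}\times\R^{d-2}\bigr)\cap B(0,s),\qquad 1\le i\le N_j.
\]
The left sides in \eqref{e:lower} are then at least $c_dN_j$, where $c_d$ is half the volume of the unit ball in $\R^{d-1}$.

\medskip
\textbf{Step 3. The parameters.}
For the first assertion, take $N_j=\lceil\Lambda(s_j)/c_d\rceil$ and $h_j=2^{-j}/N_j$. By the assumption on $\Lambda$, we can choose $s_j\le2^{-j}$ so small that $s_j(2^jN_j)^{k-2}\le2^{-j}$. Then \eqref{e:params} holds, and so does \eqref{e:lower} at $s=s_j$.

For the second, take $s_j=2^{-j}$, $N_j=\lceil\Lambda(s_{j+1})/c_d\rceil$ and $h_j=j^{-2}/N_j$. Now $N_j=O(2^{\eps j})$ for every $\eps>0$, so \eqref{e:params} holds for all $k$ and $\cM$ is $C^\infty$. For $s_{j+1}\le s\le s_j$ we have $c_dN_j\ge\Lambda(s)$, which gives \eqref{e:lower}.
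\end{proof}

\begin{remark}
The same loss occurs for the cut-locus of a point, by a gluing in the spirit of \cite{We,GS}. Take the $C^\infty$ example with $m=d-1$. In an outer collar of $\cM$ the Euclidean metric has the form $dt^2+g_t$. Continue the metrics $g_t$ smoothly to $0\le t<1$, so that near $t=1$ they equal $(1-t)^2$ times the unit round metric. Adding a point $o$ at $t=1$ closes the region inside $\cM$ to a compact smooth Riemannian manifold. Inside $\cM$ we have $\dist(\cdot,o)=1+\dist(\cdot,\cM)$, and the two cut-loci agree there.
\end{remark}

\section{Manifolds of finite type: the proof of Theorem~\ref{t:generic}}\label{s:generic}

We use two classical facts. Write $\mathcal E_x$ and $\mathcal E_{x,\zeta}$ for the rings of smooth germs at $x_0\in\R^d$ and at $(x_0,0)\in\R^d\times\R^m$.
\begin{itemize}
\item \emph{Malgrange's preparation theorem} \cite[Chapter~IV]{GG}. If $A$ is a finitely generated $\mathcal E_{x,\zeta}$-module and $A/(x-x_0)A$ has finite dimension over $\R$, then $A$ is finitely generated over $\mathcal E_x$.
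\item \emph{Tougeron's theorem} \cite{To,W81}. For every $q$ there are an integer $j$ and an algebraic set of codimension greater than $q$, in the space of $j$-jets of functions at $0\in\R^m$, that contains the jet of every germ with infinite Milnor number.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{t:generic}]
\textbf{Step 1. The feet form boundedly many clusters.}
We localize near $x_0\notin\cM$ as in Section~\ref{s:upper}. Let $z(\zeta)$ be a parametrization of $\cM$ such that $z(0)$ is a nearest point to $x_0$, and let $F(x,\zeta)=|x-z(\zeta)|^2$. For the ring $A=\mathcal E_{x,\zeta}/(\partial_\zeta F)$, the dimension of $A/(x-x_0)A$ is the Milnor number of $F(x_0,\cdot)$. Hence $A$ is finitely generated over $\mathcal E_x$. Apply the Cayley--Hamilton theorem to multiplication by $\zeta_i$. It gives polynomials $R_i(x,\zeta_i)$, monic in $\zeta_i$ and smooth in $x$, such that near $(x_0,0)$,
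\begin{equation}\label{e:monic}
 \partial_\zeta F(x,\zeta)=0\quad\Longrightarrow\quad R_i(x,\zeta_i)=0,\qquad 1\le i\le m.
\end{equation}
In particular, the nearest points to $x_0$ are isolated, and so finite in number. Let $\nu\ge1$ bound the degrees of all the associated polynomials. Shrink $U$ so that every nearest point to every $x\in U$ lies in one of the neighborhoods where \eqref{e:monic} holds.

If $z(\zeta)$ is nearest to some $x\in B(x_1,2s)$, then $|R_i(x_1,\zeta_i)|\le Cs$. Thus $\zeta_i$ is within $Cs^{1/\nu}$ of a complex root of $R_i(x_1,\cdot)$. The foot of $x$ on the segment from a nearest point $z$ is $z+(u(x_0)-\lambda)(x-z)/|x-z|$, a Lipschitz function of $(x,z)$. Consequently $\Pi(B(x_1,2s))$ is a union of at most $C$ sets $K_i$ of diameter at most $Cs^{1/\nu}$.

\medskip
\textbf{Step 2. The tube bound.}
Use Section~\ref{s:upper} with $k=2\nu+2$, so that $h=s^{1/(2\nu)}$. For small $s$, both $s$ and $\diam K_i$ are at most $c_1h$. If a point has feet $z\in K_i$ and $z'\in K_j$ with $|z-z'|\ge c_1h$, then $\diam(K_i\cup K_j)\le3|z-z'|$. Hence
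\[
 \Sigma(\Pi(\bar U),c_1h)\subset\bigcup_{i,j}\Sigma(K_i\cup K_j,\eta_{ij}),
 \qquad \eta_{ij}=\max\bigl\{s,\tfrac13\diam(K_i\cup K_j)\bigr\}.
\]
Lemma~\ref{l:far} covers each set in this union by $C(s/r)^n$ balls of radius $r$.

In each chart, the sets $\cY\cap p^{-1}(K_i)$ have diameter at most $h$. Since $Z(\cY)\subset B(x_1,20s)$, we can divide them into a bounded number of sets $W$ with $\diam Z(W)\le s$. Lemma~\ref{l:near}, with $\ell=s$, gives $N(E(\cY),r)\le C(s/r)^n$. By \eqref{e:split}, estimate \eqref{e:cover} holds without the factor $h^{-1}$, and the tube bound follows as before.

\medskip
\textbf{Step 3. Genericity.}
This is a standard transversality count; compare \cite{W77}. Let $j$ and the algebraic set $T$ be given by Tougeron's theorem with $q=d+m$. For germs $\iota\colon(\R^m,0)\to\R^d$, the map
\[
 (x,\ j\text{-jet of }\iota)\longmapsto j\text{-jet of }|x-\iota|^2
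\]
is a submersion where $x\ne\iota(0)$. Indeed, varying $\iota$ by $\phi\,(\iota-x)$, for a scalar function $\phi$, varies $|x-\iota|^2$ by $2\phi|x-\iota|^2$, whose jet is arbitrary. In this region the preimage of $T$ has codimension greater than $d+m$. Forgetting $x$, we obtain a semialgebraic set of jets of codimension greater than $m$. Apply Thom's jet transversality theorem \cite[Chapter~II]{GG} to its strata, in a countable atlas. The jets of a residual set of embeddings avoid it at every point, and these embeddings satisfy the finite type condition for all $x\notin\cM$. For $x\in\cM$ the minimum is nondegenerate, so the condition is automatic.
\end{proof}

\section{Geometry of the rays: the proofs of Lemmas~\ref{l:setup}--\ref{l:bundles}}\label{s:rays}

\begin{proof}[Proof of Lemma~\ref{l:setup}]
The first assertion holds because $p$ is $\cC^k$, $\nabla u\circ p$ is $\cC^{k-1}$, and the distance is smooth off the diagonal. The third holds by continuity, with $e=D_xf(x_0,0)$.

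The gradient of $\dist(X(y,t),\cdot)$ at $z=p(y)$ is $-\nabla u(z)$, which is normal to $S$. Thus $f(X(y,t),\cdot)$ has value $t$ and zero derivative at $y$. The identity in \eqref{e:H} is now Taylor's formula.

For the inequality, first take $y'=y$. Let $\omega\in\R^n$ and $w=Dp(y)\omega$. By the chain rule, $2\langle H(y,y,t)\omega,\omega\rangle$ is the sum of $\Hess_z\dist(X(y,t),z)[w,w]$ and the product of $-\nabla u(z)$ with a covariant second derivative of $p$. The second term does not depend on $t$. Since $w\perp\nabla u(z)$, the first term equals
\[
 t^{-1}A(X(y,t),z)[w,w],\qquad\text{where }A(x,z)=\tfrac12\Hess_z\dist^2(x,z).
\]
The form $A$ is smooth and equals the metric on the diagonal. The $t$-derivative of this term is therefore at most $(-t^{-2}+C_0t^{-1})\|w\|_z^2$, where $C_0$ depends only on the metric near $x_0$. If $4C_0\lambda<1$, then $\partial_tH(y,y,t)$ is negative definite for $t\in[\lambda/2,2\lambda]$. By continuity, $\partial_tH(y,y',t)$ is uniformly negative definite when the chart is small.
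\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:far}]
Fix $z_0\in K$. For a large constant $C_1$, the function
\[
 w(x)=\sup_{z\in K}\bigl(-\dist(x,z)\bigr)+D_x\dist(x_1,z_0)\cdot x+C_1|x-x_1|^2
\]
is convex on $B(x_1,4s)$, with Lipschitz constant at most $C(\diam K+s)$. Testing the positive measure $\Delta w$ against a cutoff function gives
\begin{equation}\label{e:mass}
 \Delta w(B(x_1,3s))\le C(\diam K+s)s^n.
\end{equation}

Let $x\in\Sigma(K,\eta)$ have feet $z,z'\in K$ with $|z-z'|\ge\eta$. Both attain the supremum. A foot is recovered from the Riemannian gradient by $z=\exp_x(-v(x)\nabla_x\dist(x,z))$. Hence $w$ has subgradients $\xi,\xi'$ at $x$ with $|\xi-\xi'|\ge c\eta$.

Let $M(\rho)$ be the mean of $w$ over $\partial B(x,\rho)$. This function is convex, and $M'(0+)$ is at least the mean of $\max\{\xi\cdot\omega,\xi'\cdot\omega\}$ over unit vectors $\omega$. Thus $M'\ge c\eta$. Since $\Delta w(B(x,\rho))=|\partial B(x,\rho)|\,M'(\rho)$ for almost every $\rho$, we obtain $\Delta w(B(x,r/2))\ge c\eta r^n$. Sum this over a maximal $r$-separated subset of $\Sigma(K,\eta)$ and compare with \eqref{e:mass}.
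\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bundles}]
Let $y\in\cY$, so that $p(y)$ is a foot of some $x=X(y,t)\in B(x_1,2s)$. By \eqref{e:times}, $|Z(y)-x|\le18s$, which is the first assertion. Since $f(x,y')\ge t$ for all $y'\in D$, and $t-t_1\ge s$, the two parts of \eqref{e:H} give
\begin{equation}\label{e:growth}
 f(Z(y),y')\ge t_1+cs|y-y'|^2,\qquad f(Z(y),y)=t_1.
\end{equation}

Now let $y,y'\in\cY$. The function $f(\cdot,y')-f(\cdot,y)$ has Lipschitz constant at most $C|y-y'|$ on $U$. By \eqref{e:growth}, its values at $Z(y)$ and $Z(y')$ differ by at least $2cs|y-y'|^2$. Therefore, for some $c_2\in(0,1]$,
\begin{equation}\label{e:noncross}
 |Z(y)-Z(y')|\ge c_2s|y-y'|.
\end{equation}
From \eqref{e:growth} we also have $f(Z(y),y')\ge f(Z(y'),y')$, and the same with $y,y'$ exchanged. The third assertion of Lemma~\ref{l:setup} then yields
\[
 |e\cdot(Z(y)-Z(y'))|\le\tfrac12|e|\,|Z(y)-Z(y')|.
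\]
Orthogonal projection onto $e^\perp$ is thus uniformly bi-Lipschitz on $Z(\cY)$, and maps it into an $n$-dimensional ball of radius $20s$. It follows that $Z(\cY)$ is a union of at most $Ch^{-n}$ sets of diameter at most $c_2sh$. By \eqref{e:noncross}, their preimages in $\cY$ have diameter at most $h$.
\end{proof}

\section{Cut points with nearby feet (Lemma~\ref{l:near})}\label{s:near}

\subsection{Proof of Lemma~\ref{l:near}}

Let $\mathbb B$ be the closed unit ball of $\R^n$, and let $\mathbb S=S^{n-1}\times S^1\subset\R^{n+2}$. We write $\|G\|_{\Lip}$ for the sum of the supremum of $|G|$ and its Lipschitz constant.

After rescaling, the cut time will be determined by a minimum over $\mathbb S$ of the form $\min(Q+G)$. Here $G$ is bounded in Lipschitz norm, and $Q$ is a polynomial whose coefficients may blow up as $s\to0$. The next lemma removes the dependence on these coefficients.

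\begin{lemma}[Reparametrization of minimum functions]\label{l:envelope}
Let $L\ge1$, and let $Q\colon\R^n\times\R^{n+2}\to\R$ and $P\colon\R^n\to\R^d$ be polynomials of degree at most $q$. Set
\[
 \cA=\Bigl\{a\in\mathbb B:\ |P(a)|\le L,\ \ \bigl|\min_{b\in\mathbb S}Q(a,b)\bigr|\le L\Bigr\}.
\]
There is $C=C(d,q,L)$ such that $\cA$ is covered by the images of at most $C$ maps $\varphi\colon(0,1)^n\to\cA$ with the following properties.
\begin{enumerate}
\item The maps $\varphi$ and $P\circ\varphi$ are $C$-Lipschitz.
\item For every $G\colon\mathbb B\times\mathbb S\to\R$ with $\|G\|_{\Lip}\le L$, the function $\xi\mapsto\min_{b\in\mathbb S}(Q+G)(\varphi(\xi),b)$ is $C$-Lipschitz.
\end{enumerate}
\end{lemma}

We prove this in Section~\ref{s:envelope}, after showing how it is used.

\begin{proof}[Proof of Lemma~\ref{l:near}]
\textbf{Step 1. Rescaling.}
Fix $y_0\in W$. For $a\in\mathbb B$, $b=(\omega,\sigma)\in\mathbb S$ and $\tau\in[0,9]$, put
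\[
 y=y_0+ha,\qquad y'=y+h\sigma_1\omega,\qquad t=t_1+s\tau,
\]
where $\sigma_1$ is the first coordinate of $\sigma\in S^1$. As $b$ runs over the closed manifold $\mathbb S$, the point $y'$ runs over $\bar B(y,h)\subset D$. Define
\[
 \Phi_\tau(a,b)=\frac1s\langle H(y,y',t)\omega,\omega\rangle,\qquad
 \mu(a,\tau)=\min_{b\in\mathbb S}\Phi_\tau(a,b),\qquad
 Y(a)=\frac{Z(y)-Z(y_0)}\ell .
\]
By \eqref{e:H} we have $\partial_\tau\Phi_\tau\le-c$, and hence
\begin{equation}\label{e:monotone}
 |\mu(a,\tau)-\mu(a,\tilde\tau)|\ge c|\tau-\tilde\tau|.
\end{equation}

Each $x\in E(W)$ has the form $X(y_0+ha,t_1+s\tau)$, with
\begin{equation}\label{e:zero}
 |Y(a)|\le1,\qquad\mu(a,\tau)=0.
\end{equation}
Indeed, take $y\in W$ as in the definition of $E(W)$. As $p(y)$ is a foot, \eqref{e:H} gives $\Phi_\tau(a,b)\ge0$ when $\sigma_1\ne0$, and then for all $b$ by continuity. The second foot provides a value of $b$ where equality holds.

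\medskip
\textbf{Step 2. Taylor expansion.}
Consider a $\cC^\beta$ function, $\beta\ge1$, on a convex set of diameter $O(h)$. Subtracting a Taylor polynomial of degree $\lceil\beta\rceil-1$ leaves a remainder of size $O(h^\beta)$ and Lipschitz constant $O(h^{\beta-1})$. Apply this to $H(\cdot,\cdot,t_1)$ at $(y_0,y_0)$ with $\beta=k-2$, and to $Z$ at $y_0$ with $\beta=k-1$. Also, $\partial_tH$ is Lipschitz because $k\ge3$, so $\|H(\cdot,\cdot,t)-H(\cdot,\cdot,t_1)\|_{\Lip}\le Cs$.

We obtain polynomials $Q(a,b)$ and $P(a)$, independent of $\tau$ and of degree bounded in terms of $k$, such that
\begin{equation}\label{e:taylor}
 \|\Phi_\tau-Q\|_{\Lip}\le C\Bigl(\frac{h^{k-2}}s+1\Bigr)\le L,\qquad
 \|Y-P\|_{\Lip}\le\frac{Ch^{k-1}}\ell\le L-1.
\end{equation}
Here $L$ is a constant, since $h^{k-2}=s$ and $h^{k-1}=sh\le\ell$. By \eqref{e:zero} and \eqref{e:taylor}, the parameter $a$ of every $x\in E(W)$ belongs to the set $\cA$ of Lemma~\ref{l:envelope}. It is therefore enough to cover the points $x\in E(W)$ whose parameter lies in the image of one of the maps $\varphi$.

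\medskip
\textbf{Step 3. The covering.}
Let $x=X(y,t)$ and $\tilde x=X(\tilde y,\tilde t)$ be two such points, with parameters $(\varphi(\xi),\tau)$ and $(\varphi(\tilde\xi),\tilde\tau)$. Use \eqref{e:monotone}, \eqref{e:zero}, and Lemma~\ref{l:envelope} with $G=\Phi_{\tilde\tau}-Q$:
\[
 c|\tau-\tilde\tau|\le|\mu(\varphi(\xi),\tilde\tau)|
 =|\mu(\varphi(\xi),\tilde\tau)-\mu(\varphi(\tilde\xi),\tilde\tau)|\le C|\xi-\tilde\xi|.
\]
Thus $|t-\tilde t|\le Cs|\xi-\tilde\xi|$. Moreover, $Y\circ\varphi$ is $C$-Lipschitz by \eqref{e:taylor}, and $\partial_tX$ is Lipschitz. Hence
\[
 |X(y,t)-X(\tilde y,t)|\le|Z(y)-Z(\tilde y)|+Cs|y-\tilde y|
 \le C(\ell+sh)|\xi-\tilde\xi|\le C\ell|\xi-\tilde\xi|.
\]
Divide $(0,1)^n$ into at most $(2\ell/r)^n$ cubes of side at most $r/\ell$. By these two estimates, the points with $\xi$ in a given cube lie within $Cr$ of an arc of a single ray, of length at most $Csr/\ell$. They are covered by $Cs/\ell$ balls of radius $r$. Summing over the cubes proves the lemma.
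\end{proof}

\subsection{Reparametrization of minimum functions (Lemma~\ref{l:envelope})}\label{s:envelope}

We need the $C^1$ case of the Yomdin--Gromov algebraic lemma \cite{Y87,Gr}. Complete proofs, including the uniformity in families, are in \cite{PW,Bur}.

\begin{theorem}[Yomdin, Gromov]\label{t:YG}
Consider a semialgebraic family of subsets of a fixed cube in $\R^N$, each of dimension at most $n$. There is a constant $C$ such that every member of the family is the union of at most $C$ images of $C^1$ maps $(0,1)^n\to\R^N$ whose derivatives have norm at most $1$.
\end{theorem}

Applying this theorem to the graph of $\min_bQ$ would not suffice, because the minimizers of $Q+G$ can be far from those of $Q$. We control all possible minimizers at once, by choosing $n$ representatives among the nearly critical points of $Q(a,\cdot)$.

\begin{proof}[Proof of Lemma~\ref{l:envelope}]
\textbf{Step 1. Possible minimizers.}
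Let $\nabla_b$ denote the gradient along $\mathbb S$. For $a\in\cA$, define the compact set
\[
 \cB(a)=\{b\in\mathbb S:\ |Q(a,b)|\le3L,\ \ |\nabla_bQ(a,b)|\le L\}.
\]
Suppose that $\|G\|_{\Lip}\le L$ and that $b$ minimizes $(Q+G)(a,\cdot)$. Then $Q(a,b)$ is within $2L$ of the minimum of $Q(a,\cdot)$. Along any unit speed curve in $\mathbb S$ leaving $b$, the initial derivative of $Q(a,\cdot)$ is at least $-L$. Since $\mathbb S$ has no boundary, it follows that $b\in\cB(a)$. In particular, $\cB(a)$ is nonempty.

\medskip
\textbf{Step 2. Representatives.}
There are $b_1,\dots,b_n\in\cB(a)$ such that
\begin{equation}\label{e:basis}
 |\nabla_aQ(a,b)\cdot w|\le\sum_{i=1}^n|\nabla_aQ(a,b_i)\cdot w|
 \qquad\text{for all } b\in\cB(a),\ w\in\R^n.
\end{equation}
To see this, let $j$ be the dimension of the span of the vectors $\nabla_aQ(a,b)$, $b\in\cB(a)$. Choose $j$ of them that span a parallelepiped of maximal volume. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. The remaining $n-j$ points can be arbitrary.

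The requirement on $b_1,\dots,b_n$ is a first order condition on these points, on $a$, and on the coefficients of $P$ and $Q$. By the Tarski--Seidenberg theorem and semialgebraic choice \cite[Chapters~2 and~6]{vdD}, we may take the $b_i$ to be semialgebraic functions of $a$ and the coefficients. They need not be continuous. As the coefficients vary, the graphs
\[
 \mathcal G=\Bigl\{\bigl(a,\ P(a),\ (b_i(a))_{i\le n},\ (Q(a,b_i(a)))_{i\le n}\bigr):\ a\in\cA\Bigr\}
\]
form a semialgebraic family of sets of dimension at most $n$, all contained in one cube. Both the family and the cube depend only on $d,q,L$.

\medskip
\textbf{Step 3. Reparametrization.}
Apply Theorem~\ref{t:YG} to $\mathcal G$, and let $\varphi$ be the $a$-component of one of the resulting maps. The images of these components cover $\cA$. Writing $\beta_i=b_i\circ\varphi$, the maps
\[
 \varphi,\qquad P\circ\varphi,\qquad\beta_i,\qquad Q(\varphi,\beta_i)
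\]
are $C^1$, with derivatives bounded by $1$. This proves the first property.

Let $\partial$ denote differentiation in a unit direction of $\R^n$. As $\partial\beta_i$ is tangent to $\mathbb S$, the chain rule gives
\[
 |\nabla_aQ(\varphi,\beta_i)\cdot\partial\varphi|
 =\bigl|\partial[Q(\varphi,\beta_i)]-\nabla_bQ(\varphi,\beta_i)\cdot\partial\beta_i\bigr|\le1+L.
\]
Together with \eqref{e:basis}, this yields
\begin{equation}\label{e:allb}
 |\nabla_aQ(\varphi(\xi),b)\cdot\partial\varphi(\xi)|\le n(1+L)
 \qquad\text{for every } b\in\cB(\varphi(\xi)).
\end{equation}

Finally, fix $G$ and let $\mu_G(\xi)=\min_b(Q+G)(\varphi(\xi),b)$. Given $\xi$, choose a minimizer $b$. It lies in $\cB(\varphi(\xi))$ by Step~1. Hence, by \eqref{e:allb}, as $\xi'\to\xi$,
\begin{align*}
 \mu_G(\xi')-\mu_G(\xi)
 &\le(Q+G)(\varphi(\xi'),b)-(Q+G)(\varphi(\xi),b)\\
 &\le\bigl(n(1+L)+L+o(1)\bigr)|\xi'-\xi|.
\end{align*}
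The function $\mu_G$ is continuous, and its upper Dini derivative is at most $n(1+L)+L$ at every point and in every unit direction. It is therefore Lipschitz with this constant on the convex set $(0,1)^n$, which is the second property.
\end{proof}

\begin{thebibliography}{AINR26}

\bibitem[AAC92]{AAC}
G.~Alberti, L.~Ambrosio, and P.~Cannarsa.
On the singularities of convex functions.
\emph{Manuscripta Math.}, 76:421--435, 1992.

\bibitem[AINR26]{AINR}
A.~Alieva, G.~Iyer, A.~Novikov, and L.~Ryzhik.
Support recovery of diffusion models under the manifold hypothesis, 2026. arXiv:2611.18738.

\bibitem[Buc77]{Bu}
M.~A. Buchner.
Simplicial structure of the real analytic cut locus.
\emph{Proc. Amer. Math. Soc.}, 64:118--121, 1977.

\bibitem[Bur08]{Bur}
D.~Burguet.
A proof of Yomdin--Gromov's algebraic lemma.
\emph{Israel J. Math.}, 168:291--316, 2008.

\bibitem[CDM24]{CDM}
G.~Carlier, A.~Delalande, and Q.~M\'erigot.
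Quantitative stability of the pushforward operation by an optimal transport map, 2024. arXiv:2401.01088.

\bibitem[CR10]{CR}
M.~Castelpietra and L.~Rifford.
Regularity properties of the distance functions to conjugate and cut loci for viscosity solutions of Hamilton--Jacobi equations and applications in Riemannian geometry.
\emph{ESAIM Control Optim. Calc. Var.}, 16:695--718, 2010.

\bibitem[Dri98]{vdD}
L.~van den Dries.
\emph{Tame topology and o-minimal structures}.
Cambridge University Press, 1998.

\bibitem[Fed59]{Fe}
H.~Federer.
Curvature measures.
\emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem[GG73]{GG}
M.~Golubitsky and V.~Guillemin.
\emph{Stable mappings and their singularities}.
Springer, 1973.

\bibitem[Gro87]{Gr}
M.~Gromov.
Entropy, homology and semialgebraic geometry.
\emph{Ast\'erisque}, 145--146:225--240, 1987.

\bibitem[GS78]{GS}
H.~Gluck and D.~Singer.
Scattering of geodesic fields. I.
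\emph{Ann. of Math.}, 108:347--372, 1978.

\bibitem[IT01]{IT}
J.~Itoh and M.~Tanaka.
The Lipschitz continuity of the distance function to the cut locus.
\emph{Trans. Amer. Math. Soc.}, 353:21--40, 2001.

\bibitem[LN05]{LN}
Y.~Li and L.~Nirenberg.
The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton--Jacobi equations.
\emph{Comm. Pure Appl. Math.}, 58:85--146, 2005.

\bibitem[Mat83]{M83}
J.~N. Mather.
Distance from a submanifold in Euclidean space.
In \emph{Singularities, Part 2}, Proc. Sympos. Pure Math. 40, pages 199--216, 1983.

\bibitem[Mat91]{M91}
J.~N. Mather.
Action minimizing invariant measures for positive definite Lagrangian systems.
\emph{Math. Z.}, 207:169--207, 1991.

\bibitem[M\'er10]{Me}
Q.~M\'erigot.
Size of the medial axis and stability of Federer's curvature measures, 2010. arXiv:1001.2961.

\bibitem[MT22]{MT}
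T.~Miura and M.~Tanaka.
Delta-convex structure of the singular set of distance functions, 2022. arXiv:2204.10449.

\bibitem[PW06]{PW}
J.~Pila and A.~J. Wilkie.
The rational points of a definable set.
\emph{Duke Math. J.}, 133:591--616, 2006.

\bibitem[Tou72]{To}
J.-C. Tougeron.
\emph{Id\'eaux de fonctions diff\'erentiables}.
Springer, 1972.

\bibitem[Wal77]{W77}
C.~T.~C. Wall.
Geometric properties of generic differentiable manifolds.
In \emph{Geometry and Topology}, pages 707--774. Springer, 1977.

\bibitem[Wal81]{W81}
C.~T.~C. Wall.
Finite determinacy of smooth map-germs.
\emph{Bull. London Math. Soc.}, 13:481--539, 1981.

\bibitem[Wei68]{We}
A.~Weinstein.
The cut locus and conjugate locus of a Riemannian manifold.
\emph{Ann. of Math.}, 87:29--41, 1968.

\bibitem[Yom81]{Y81}
Y.~Yomdin.
On the local structure of a generic central set.
\emph{Compositio Math.}, 43:225--238, 1981.

\bibitem[Yom83]{Y83}
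Y.~Yomdin.
The geometry of critical and near-critical values of differentiable mappings.
\emph{Math. Ann.}, 264:495--515, 1983.

\bibitem[Yom87]{Y87}
Y.~Yomdin.
$C^k$-resolution of semialgebraic mappings.
\emph{Israel J. Math.}, 57:301--317, 1987.

\end{thebibliography}
\end{document}
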